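\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\bs}{\boldsymbol}
\newcommand{\W}{\boldsymbol W}
\newcommand{\cT}{\mathcal T}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}

\begin{document}
\title{The Price of Damping: Tight Complexity of\\ Diagonally Preconditioned Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MALT, introduced by Wu, Dong, Sun and Ma, combines Muon with two-sided diagonal preconditioning and norm grafting. Its existing guarantee controls only a fractional moment of the gradient norm, and the resulting complexity carries a factor $n^{7/2}\epsilon^{-19/4}$, where $n$ is the smaller matrix dimension and $\epsilon$ is the damping. We determine the worst-case complexity of MALT up to universal constants. For an $L$-smooth loss with initial gap $\Delta$, minibatch variance $s^2$, $n\ge3$ and a small target $\delta$, MALT with the best constant learning rate and momentum visits a $\delta$-stationary point after
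\[
\Theta\Big(\frac{n\kappa^2L\Delta}{\delta^2}+\frac{n^2\kappa^4L\Delta s^2}{\delta^4}\Big),\qquad \kappa^4=1+\frac{s^2}{\epsilon},
\]
iterations. For the expected gradient norm averaged over the run, the same formula is tight with $\kappa^4$ replaced by $1+(s^2+L\Delta)/\epsilon$. The upper bounds hold in the nuclear norm. The lower bounds hold in the spectral norm, in fixed dimension, and with independent samples.
\end{abstract}

\section{Introduction}
Optimizers that use the matrix structure of weights have become important in language model training. Muon \cite{muon} orthogonalizes the momentum, while Shampoo \cite{shampoo} preconditions the gradient from both sides. MALT, due to Wu, Dong, Sun and Ma \cite{malt}, joins these ideas at little cost. It rescales rows and columns by running gradient statistics, orthogonalizes, maps the result back, and restores the length of a Muon step. Wu et al.\ report that it improves on Muon in GPT-2 pretraining.

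The theory of MALT is less complete than that of Muon. Theorem~1 of \cite{malt} controls $\E^2[\|\nabla f\|_F^{1/2}]$, which its authors note is weaker than the expected gradient norm. It also loses a power of the dimension relative to Muon, and its complexity grows like $\epsilon^{-19/4}$ in a damping constant that is set to $10^{-8}$ in their experiments. We determine which of these losses come from the analysis and which belong to the algorithm. Table~\ref{tab} gives the answer. The paper makes three contributions.
\begin{itemize}
\item We prove nuclear-norm guarantees for unmodified MALT, including one for the ordinary expected gradient norm. For the criterion of \cite{malt}, the leading term of the complexity improves by a factor of order at least $n^{3/2}\epsilon^{-15/4}$. Gradients need not be bounded, and the tuning does not depend on the damping.
\item We prove matching lower bounds for every constant learning rate and momentum. In the high-accuracy regime they fix the dependence on the dimension, damping, variance, batch size, smoothness, initial gap and accuracy simultaneously.
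\item We identify when preconditioning is free in the worst case. To visit a stationary point, MALT attains the complexity known for Muon exactly when $s^2=O(\epsilon)$. For the averaged gradient norm it also needs $L\Delta=O(\epsilon)$, even with exact gradients.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Result & Criterion & Coefficient of $L\Delta s^2\delta^{-4}$\\
\midrule
Muon \cite{shen} & $\frac1T\sum_t\E\|\nabla f\|_*$ & $O(n^2)$\\
MALT \cite{malt} & $\min_t\E^2[\|\nabla f\|_F^{1/2}]$ & $O\big(n^{7/2}\epsilon^{-19/4}(1+s^2)\big)$\\
MALT, this paper & the same, or $\E\min_t\|\nabla f\|_*$ & $\Theta\big(n^2(1+s^2/\epsilon)\big)$\\
MALT, this paper & $\frac1T\sum_t\E\|\nabla f\|_*$ & $\Theta\big(n^2(1+(s^2+L\Delta)/\epsilon)\big)$\\
\bottomrule
\end{tabular}
\caption{Leading term of the iteration complexity as $\delta\to0$, for $s>0$.}
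\label{tab}
\end{table}

\section{Related Work}
\noindent\textbf{Convergence of Muon and preconditioned methods.}
Shen et al.\ \cite{shen} obtain the complexity $O(n^2L\Delta s^2\delta^{-4})$ for Muon under the assumptions used here. We use their tuning and their estimate of the momentum error, which goes back to Cutkosky and Mehta \cite{cm}. Tight results for Muon under heavy-tailed noise appear in \cite{hubler,zlheavy}. Convergence is also known for MuonEq \cite{muoneq}, which rescales before orthogonalization. The bound of Li, Dong and Lin \cite{li} for AdamW-style Shampoo weakens when the damping is small. These results do not cover the MALT update.

\noindent\textbf{Lower-bound techniques.}
Several of our ingredients are known. Rare large gradients drive the lower bounds of Arjevani et al.\ \cite{arjevani}, and skewed noise is known to mislead sign methods \cite{karimireddy}. Changing the loss between iterates is used in \cite{drori,crawshaw,zlrow}. The reduction of Muon to sign descent on diagonal matrices appears in \cite{parshakova,tao}.

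\noindent\textbf{Most relevant work.}
To our knowledge, Theorem~1 of \cite{malt} is the only earlier guarantee for MALT. We reuse its Minkowski estimate of the second-moment average, which also appears in \cite{namo}. Tao et al.\ \cite{tao} prove matching bounds for Muon in every fixed dimension $n\ge3$, under spectral-norm smoothness and a conditional covariance bound. Their hard instance uses rotating gradients and involves no preconditioner. Zhang and Lin \cite{zlrow} show that row normalization can spoil the alignment of the NorMuon update with the gradient. Their bounds are tight for exact gradients, and they leave the stochastic lower bound for NorMuon open. The loss of alignment studied here is governed by the damping and is itself random, and our bounds match in the stochastic setting.

\section{Damping in Diagonally Preconditioned Muon}
\subsection{The MALT Update}
Let $f:\mathbb R^{m\times n}\to\mathbb R$ with $m\ge n$. The map $\Orth$ replaces the nonzero singular values of a matrix by ones, and $\Orth(\bs0)=\bs0$. MALT \cite[Algorithm~1]{malt} has parameters $\eta>0$, $\mu_1,\mu_2\in[0,1)$, $\epsilon\in(0,1)$ and a batch size $B$. It starts from $\W_0$ with $\bs M_0,\bs l_0,\bs r_0$ equal to zero. At step $t$ it averages $B$ independent sample gradients $\nabla f(\W_{t-1};\xi)$ into $\bs G_t$ and computes
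\begin{align*}
\bs M_t&=\mu_1\bs M_{t-1}+(1-\mu_1)\bs G_t,\\
(\bs l_t)_i&=\mu_2(\bs l_{t-1})_i+(1-\mu_2)\|(\bs G_t)_{i:}\|_2^2,&\bs L_t&=\Diag\big((\bs l_t+\epsilon)^{-1/8}\big),\\
(\bs r_t)_j&=\mu_2(\bs r_{t-1})_j+(1-\mu_2)\|(\bs G_t)_{:j}\|_2^2,&\bs R_t&=\Diag\big((\bs r_t+\epsilon)^{-1/8}\big),\\
\bs O_t&=\Orth(\bs L_t\bs M_t\bs R_t),&\bs D_t&=\bs L_t\bs O_t\bs R_t,\\
\W_t&=\W_{t-1}-\eta\bs U_t,&\bs U_t&=\frac{\|\bs O_t\|_F}{\|\bs D_t\|_F+\epsilon}\bs D_t.
\end{align*}
We write $\beta=1-\mu_1$ and $\nu=1-\mu_2$.

\subsection{Motivation for the Rate}
The following picture is informal, and the proofs are in the appendices. Suppose one diagonal entry has slope $\delta$ and noise of size $s$, while the others see gradients below $\sqrt\epsilon$. The preconditioner slows the first entry by the factor $\kappa=(1+s^2/\epsilon)^{1/4}$. Grafting does not restore its speed, because the quiet entries take up the length of the step. The first entry therefore lowers the loss by only about $\eta\delta/\kappa$ per step.

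A larger learning rate does not repair this. We show that once $\eta$ is large enough to help, the quiet entries can be driven uphill fast enough to cancel the gain. With short momentum, skewed noise achieves this. With long momentum we use a ratchet: the noise holds an entry still until a rare sample loads its momentum, which then carries it to a higher resting place.

\section{Convergence Analysis of MALT}
We use the following assumptions, with $L,\Delta>0$ and $\sigma\ge0$.
\begin{assumption}[Lower boundedness]\label{a1}
$f(\W_0)-f^\star\le\Delta$, where $f^\star=\inf f$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{a2}
$\|\nabla f(\W)-\nabla f(\W')\|_F\le L\|\W-\W'\|_F$ for all $\W,\W'$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a3}
The samples $\xi$ are i.i.d. For all $\W$, we have $\E\nabla f(\W;\xi)=\nabla f(\W)$ and $\E\|\nabla f(\W;\xi)-\nabla f(\W)\|_F^2\le\sigma^2$.
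\end{assumption}
This is the setting of \cite{malt}. That paper states smoothness as the descent inequality, but its proof uses the Lipschitz form. Define
\[
s^2=\frac{\sigma^2}B,\qquad
\kappa=\Big(1+\frac{s^2}\epsilon\Big)^{1/4},\qquad
\tilde\kappa=\Big(1+\frac{s^2+L\Delta}\epsilon\Big)^{1/4},\qquad
\cT(a)=\frac{nL\Delta}{a^2}+\frac{n^2L\Delta s^2}{a^4}.
\]

\begin{theorem}[Upper bounds]\label{thm1}
Let Assumptions~\ref{a1}--\ref{a3} hold. Given $T\ge1$, set
\[
\beta=\min\Big\{1,\sqrt{\frac{L\Delta}{s^2T}}\Big\},\qquad
\eta=\sqrt{\frac{\beta\Delta}{nLT}},\qquad
A=\max\Big\{\sqrt{\frac{nL\Delta}T},\Big(\frac{n^2L\Delta s^2}T\Big)^{1/4}\Big\},
\]
with $\beta=1$ if $s=0$. For all $\epsilon\in(0,1)$, $\mu_2\in[0,1)$ and $B\ge1$, MALT satisfies
\begin{align}
\E\Big[\Big(\avg\|\nabla f(\W_{t-1})\|_*^{1/2}\Big)^2\Big]&\le39\kappa A+\frac{188A^2}{\nu\sqrt\epsilon},\label{up1}\\
\avg\E\|\nabla f(\W_{t-1})\|_*&\le60\tilde\kappa A+\frac{A^2}{\nu\sqrt\epsilon}.\label{up2}
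\end{align}
\end{theorem}

The left side of \eqref{up1} is at least $\E\min_t\|\nabla f(\W_{t-1})\|_*$. By Jensen's inequality it is also at least $\min_t\E^2[\|\nabla f(\W_{t-1})\|_F^{1/2}]$, and hence at least the quantity bounded in \cite[Theorem~1]{malt}. If $\delta\le\nu\sqrt\epsilon$, the right side of \eqref{up1} is at most $\delta$ once $T\ge\cT(\delta/(227\kappa))$. The right side of \eqref{up2} is at most $\delta$ once $T\ge\cT(\delta/(61\tilde\kappa))$. Neither count can be improved by more than a universal factor.

\begin{theorem}[Lower bounds]\label{thm2}
There are universal constants $c,c_0>0$ with the following property. Let $m\ge n\ge3$, $L,\Delta>0$, $\sigma\ge0$, $B\ge1$, $\epsilon\in(0,1)$, $\mu_2\in[0,1)$, and
\begin{equation}\label{small}
0<\delta\le c_0\min\Big\{\nu\sqrt{L\Delta},\ \frac{\nu\sqrt\epsilon}B,\ \frac\epsilon{\sqrt{L\Delta}}\Big\}.
\end{equation}
Fix any $T\ge1$, $\eta>0$ and $\mu_1\in[0,1)$.
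\begin{enumerate}
\item[(a)] If $T\le c\,\cT(\delta/\kappa)$, there is a problem satisfying Assumptions~\ref{a1}--\ref{a3} on which MALT has
\[
\min_{0\le t\le T}\|\nabla f(\W_t)\|_{\rm op}\ge\delta\quad\text{with probability at least }1/2.
\]
\item[(b)] If $T\le c\,\cT(\delta/\tilde\kappa)$, there is such a problem on which MALT has
\[
\avg\|\nabla f(\W_{t-1})\|_{\rm op}\ge\delta\quad\text{with probability at least }1/2.
\]
\end{enumerate}
\end{theorem}

For small $\delta$, the optimally tuned complexity is thus $\Theta(\cT(\delta/\kappa))$ for the best iterate and for the fractional moment used in \cite{malt}. It is $\Theta(\cT(\delta/\tilde\kappa))$ for the averaged gradient norm. Both statements hold in the spectral, Frobenius and nuclear norms alike. The change of criterion in \cite{malt} therefore reflects a real property of MALT: the two complexities differ when $L\Delta\gg s^2+\epsilon$.

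For the best iterate, the leading term of the sample complexity $BT$ is
\[
\Theta\Big(\frac{n^2L\Delta\sigma^2}{\delta^4}\Big(1+\frac{\sigma^2}{B\epsilon}\Big)\Big).
\]
Larger batches reduce the total number of samples until $B$ reaches $\sigma^2/\epsilon$. Below that size, the number of iterations scales as $B^{-2}$.

Both theorems also hold if $\Diag(\bs l_t)$ and $\Diag(\bs r_t)$ are replaced by the full moving averages of $\bs G_t\bs G_t^\top$ and $\bs G_t^\top\bs G_t$, in the spirit of Mousse \cite{mousse}. The upper bound uses only that these matrices are positive semidefinite with a known trace, and the hard instances have diagonal gradients. So the diagonal approximation loses nothing in the worst case.

Theorem~\ref{thm2} treats $\epsilon$ and $\mu_2$ as given. Some condition linking $\delta$ to $\nu$ is needed, since the preconditioners become scalar when $\mu_2\to1$ at a fixed horizon. The hard instances depend on the hyperparameters and use exact arithmetic. We have not optimized the constants.

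\section{Conclusion}
We determined the high-accuracy complexity of MALT with constant hyperparameters and exact orthogonalization. Relative to the guarantee for Muon, the stochastic term is multiplied by $1+\sigma^2/(B\epsilon)$ for the best iterate, and by $1+(\sigma^2/B+L\Delta)/\epsilon$ for the averaged gradient norm. These are worst-case results, so an explanation of the gains observed in \cite{malt} must use more than smoothness and bounded variance. Learning-rate schedules, finite Newton--Schulz iterations and the adaptive variant MALTER are not covered.

\appendix
\section{Proof of Theorem~\ref{thm1}}
Write $\nabla_t=\nabla f(\W_{t-1})$, $g_t=\|\nabla_t\|_*$, $\bs N_t=\bs G_t-\nabla_t$ and $e_t=\|\bs M_t-\nabla_t\|_F$. With $w_{tj}=\nu\mu_2^{t-j}$, let
\[
v_t=\sum_{j\le t}w_{tj}\|\bs G_j\|_F^2,\qquad
u_t=\sum_{j\le t}w_{tj}\|\bs N_j\|_F^2,\qquad
\kappa_t=(1+v_t/\epsilon)^{1/4}.
\]
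Then $\|\bs l_t\|_1=\|\bs r_t\|_1=v_t$ and $\E u_t\le s^2$. The tuning gives
\begin{equation}\label{tuning}
A=\sqrt{\frac{nL\Delta}{\beta T}}=\frac\Delta{\eta T}=\frac{Ln\eta}\beta,\qquad \beta s\le s\sqrt{n\beta}\le A.
\end{equation}

\noindent\textbf{Descent along every sample path.}
Clearly $\|\bs U_t\|_F\le\sqrt n$. If $\bs M_t\ne\bs0$, then $\|\bs O_t\|_F\ge1$, so both $\|\bs D_t\|_F$ and $\epsilon$ are at most $\epsilon^{-1/4}\|\bs O_t\|_F$. Hence
\begin{equation}\label{omega}
\omega_t:=\frac{\epsilon^{-1/4}\|\bs O_t\|_F}{\|\bs D_t\|_F+\epsilon}\ge\frac12.
\end{equation}
Also $\langle\bs M_t,\bs D_t\rangle=\|\bs L_t\bs M_t\bs R_t\|_*\ge(v_t+\epsilon)^{-1/4}\|\bs M_t\|_*$. Therefore $\langle\bs M_t,\bs U_t\rangle\ge\|\bs M_t\|_*/(2\kappa_t)$, which also holds when $\bs M_t=\bs0$. We estimate the momentum error in the original space, where grafting bounds the step:
\[
\langle\nabla_t,\bs U_t\rangle\ge\frac{g_t-\sqrt n\,e_t}{2\kappa_t}-\sqrt n\,e_t\ge\frac{g_t}{2\kappa_t}-\frac32\sqrt n\,e_t.
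\]
Put $Z=2A+Ln\eta+\frac{3\sqrt n}T\sum_{t=1}^Te_t$. Summing the inequalities $f(\W_j)\le f(\W_{j-1})-\eta\langle\nabla_j,\bs U_j\rangle+Ln\eta^2/2$ gives
\[
f(\W_t)-f^\star+\frac\eta2\sum_{j\le t}\frac{g_j}{\kappa_j}\le\frac{\eta TZ}2\qquad(0\le t\le T).
\]
Since $\|\nabla f\|_F^2\le2L(f-f^\star)$, it follows that
\begin{equation}\label{path}
\avg\frac{g_t}{\kappa_t}\le Z,\qquad \max_{t\le T}\|\nabla_t\|_F^2\le\frac{L\Delta Z}A.
\end{equation}
Lemma~\ref{lemZ} below shows that $\E Z^2\le(13A)^2$.

\medskip\noindent\textbf{Proof of \eqref{up1}.}
We have $\|\nabla_j\|_F\le g_t+L\sqrt n\,\eta(t-j)$ for $j\le t$, and $\sum_{i\ge0}\nu\mu_2^ii^2\le2/\nu^2$. By Minkowski's inequality and \eqref{tuning},
\[
\sqrt{\epsilon+v_t}\le\sqrt{\epsilon+u_t}+g_t+d,\qquad d:=\sqrt2A/\nu.
\]
Let $H=(\frac1T\sum_tg_t^{1/2})^2$ and $Y=\frac1T\sum_t(1+u_t/\epsilon)^{1/4}$. Jensen's inequality gives $\E Y^2\le\kappa^2$. By Cauchy--Schwarz and \eqref{path},
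\[
H\le Z\cdot\avg\kappa_t\le ZY+Z\epsilon^{-1/4}\big(\sqrt H+\sqrt d\big).
\]
Now use $Z\epsilon^{-1/4}\sqrt H\le H/2+Z^2/(2\sqrt\epsilon)$ and $2\epsilon^{-1/4}\sqrt d\le1+d/\sqrt\epsilon$. This yields
\[
H\le2ZY+Z(1+d/\sqrt\epsilon)+Z^2/\sqrt\epsilon.
\]
Thus $\E H\le26\kappa A+13A+(13\sqrt2/\nu+169)A^2/\sqrt\epsilon$, which implies \eqref{up1}.

\medskip\noindent\textbf{Proof of \eqref{up2}.}
Let $\bar g=\frac1T\sum_t\E g_t$, which is finite because the steps are bounded. We split according to whether $u_t$ exceeds $\bar u=2s^2+\epsilon$. If $u_t\le\bar u$, then \eqref{path} and $Z\ge2A$ give
\[
\kappa_t^4\le3+\frac{4s^2+2L\Delta Z/A}\epsilon\le\frac{2Z}A\tilde\kappa^4.
\]
Using \eqref{path} again,
\begin{equation}\label{low}
\avg\E\big[g_t\mathbf1\{u_t\le\bar u\}\big]\le\tilde\kappa\,\E\big[Z(2Z/A)^{1/4}\big]\le2^{1/4}13^{5/4}\tilde\kappa A\le30\tilde\kappa A.
\end{equation}
For $j\le t$ we have $g_t\le g_j+Ln\eta(t-j)$, and $g_j$ is determined before $\bs N_j$ is drawn. So $\E[g_t\|\bs N_j\|_F^2]\le s^2(\E g_j+\beta A(t-j))$. Since $\sum_{t\ge j}w_{tj}\le1$ and $\sum_{j\le t}w_{tj}(t-j)\le1/\nu$,
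\begin{equation}\label{high}
\avg\E\big[g_t\mathbf1\{u_t>\bar u\}\big]\le\avg\frac{\E[g_tu_t]}{\bar u}\le\frac{s^2}{\bar u}\Big(\bar g+\frac{\beta A}\nu\Big)\le\frac{\bar g}2+\frac{A^2}{2\nu\sqrt\epsilon}.
\end{equation}
The last step uses $\bar u\ge\max\{2s^2,2s\sqrt\epsilon\}$ and $\beta s\le A$. Adding \eqref{low} and \eqref{high} and rearranging proves \eqref{up2}.\qed

\begin{lemma}\label{lemZ}
$\E Z^2\le(13A)^2$.
\end{lemma}
\begin{proof}
As in \cite{cm,shen}, unrolling the momentum gives
\[
\bs M_t-\nabla_t=-\mu_1^t\nabla_1+\beta\sum_{j=1}^t\mu_1^{t-j}\bs N_j+\sum_{j=2}^t\mu_1^{t-j+1}(\nabla_{j-1}-\nabla_j).
\]
The $\bs N_j$ are martingale differences, so
\[
(\E e_t^2)^{1/2}\le\mu_1^t\sqrt{2L\Delta}+s\sqrt\beta+\mu_1L\sqrt n\,\eta/\beta.
\]
Moreover $\frac1T\sum_t\mu_1^t\le\min\{1,1/(\beta T)\}\le(\beta T)^{-1/2}$. Minkowski's inequality and \eqref{tuning} now give $(\E Z^2)^{1/2}\le(2+\beta+3\sqrt2+3+3\mu_1)A\le13A$.
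\end{proof}

\section{Proof of Theorem~\ref{thm2}}
We take $\W_0=\bs0$ and put $\Gamma=\sqrt{L\Delta}/5$. The universal constants are chosen in this order: $C_1\ge1$ in \eqref{cost}, then $c_1=10^{-9}/C_1$, then $c=c_1/(2\cdot1800^4)$, and finally $c_0$. The phrase ``by \eqref{small}'' marks an inequality that holds once $c_0$ is a small enough universal constant. It is used finitely many times.

\subsection{Large learning rates}
Suppose $\eta\ge12\delta/L$. Feed MALT the constant gradient whose only nonzero entry is $-\delta$ in position $(1,1)$. Since $\delta^2\le\epsilon$ by \eqref{small}, inequality \eqref{omega} shows that this entry of $\W_t$ increases by at least $\eta/3\ge4\delta/L$ per step. Let $\mathcal Y$ be the set of its values for $0\le t\le T$. Define $\chi(0)=0$, $\chi'(y)=-\delta$ for $y<0$, and
\[
\chi'(y)=\min\{\delta,-\delta+L\dist(y,\mathcal Y)\}\qquad(y\ge0).
\]
Across a gap of length $h$ between consecutive points of $\mathcal Y$, the function $\chi$ changes by $\delta h-4\delta^2/L\ge0$. Hence $\inf\chi\ge-\delta^2/(2L)\ge-\Delta$. The loss $f(\W)=\chi(W_{11})$ with exact gradients reproduces this run, which proves both (a) and (b). From now on, assume
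\begin{equation}\label{eta}
\eta\le12\delta/L.
\end{equation}

\subsection{Diagonal instances}
Let $k=\lfloor(n-1)/2\rfloor\ge n/4$. Our minibatch gradients have the form $\Diag(G^y_t,G^x_t\bs I_k,G^z_t\bs I_k)$, padded with zeros. The iterates then have the form $\Diag(y_t,x_t\bs I_k,z_t\bs I_k)$. Set $S^x_0=l^x_0=0$ and
\[
S^x_t=\mu_1S^x_{t-1}+G^x_t,\qquad l^x_t=\mu_2l^x_{t-1}+\nu(G^x_t)^2.
\]
With $\sign(0)=0$, the MALT update reads
\begin{equation}\label{dyn}
x_t-x_{t-1}=-\eta\,\omega_t(1+l^x_t/\epsilon)^{-1/4}\sign(S^x_t).
\end{equation}
The same definitions and formula apply to $y$ and $z$. Suppose that the $x$ block or the $z$ block has $S_t\ne0$ and $l_t\le\epsilon$. Then $\|\bs D_t\|_F\ge\sqrt k(2\epsilon)^{-1/4}$ and $\|\bs O_t\|_F\le\sqrt{3k}$, so
\begin{equation}\label{range}
1/2\le\omega_t\le3.
\end{equation}
Under \eqref{range}, every coordinate moves by at most $3\eta$. A coordinate with $S_t\ne0$ and $l_t\le\epsilon$ moves by at least $\eta/3$.

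A \emph{count with mean $q\in[0,1]$} is a variable $K\sim\operatorname{Bin}(B,q/B)$. The noise $J(K-q)$ is the average of $B$ independent copies of $J(B\operatorname{Ber}(q/B)-q)$, each of variance at most $BJ^2q$. We say that it \emph{costs} $J^2q$. The variance bound in Assumption~\ref{a3} holds if the costs of all entries sum to at most $s^2$.

The coordinate $y$ will carry the large gradient. A \emph{probe} is a pair $(\chi,\lambda)$ that defines
\[
G^y_t=\chi'(y_{t-1})+\lambda(K'_t-1/3),
\]
where the $K'_t$ are independent counts with mean $1/3$, subject to the following conditions.
\begin{itemize}
\item $\chi(0)=0$, $|\chi'|\le\Gamma$, and $\chi'$ is $(L/2)$-Lipschitz.
\item $0\le\lambda\le s$, and $\lambda=0$ if $s^2\le\epsilon$.
\item $S^y_t\ne0$ for $1\le t\le T$ on every sample path.
\end{itemize}
A probe costs at most $s^2/3$. The next lemma, proved in Section~\ref{secclimb}, shows that the $x$ block can offset the descent of a probe.

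\begin{lemma}\label{climb}
Assume \eqref{small} and \eqref{eta}. Let $0<a\le1800\delta$, $T\le c_1\cT(a)$ and $\gamma=125a/k$. For every probe there is a function $\phi$, with $\phi(0)=0$, $|\phi'|\le\gamma$ and $\phi'$ $(L/2)$-Lipschitz, such that
\[
F(\W)=\chi(W_{11})+\sum_{i=2}^{k+1}\phi(W_{ii})
\]
has sample losses $F(\W;\xi)$ with the following properties. They satisfy Assumption~\ref{a3}. The run of MALT has the diagonal form above, uses the given probe, and always satisfies \eqref{range}. With probability at least $1/2$,
\begin{equation}\label{gain}
k\phi(x_t)\ge a\eta t-\Delta/4\qquad(0\le t\le T).
\end{equation}
\end{lemma}

Suppose the probe also satisfies, on every sample path,
\begin{equation}\label{loss}
\chi(y_t)\ge-a\eta t-\Delta/4\qquad(0\le t\le T).
\end{equation}
Then $F(\W_t)\ge-\Delta/2$ for all $t\le T$ on the event \eqref{gain}. To obtain a loss that is bounded below, let $\psi(0)=0$ and $\psi'(u)=\min\{1,\max\{0,2+2u/\Delta\}\}$, and set
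\[
f=\psi\circ F,\qquad f(\W;\xi)=f(\W)+F(\W;\xi)-F(\W).
\]
We have $f(\bs0)=0$ and $f\ge-3\Delta/4$. By \eqref{small}, $\|\nabla F\|_F^2\le\Gamma^2+k\gamma^2\le L\Delta/4$. So $\nabla f$ has Lipschitz constant at most $L/2+(2/\Delta)(L\Delta/4)=L$, and Assumptions~\ref{a1}--\ref{a3} hold. The sample gradients of $f$ and $F$ agree wherever $F\ge-\Delta/2$. On the event \eqref{gain} the two runs therefore coincide, and
\begin{equation}\label{transfer}
\|\nabla f(\W_t)\|_{\rm op}\ge|\chi'(y_t)|\qquad(0\le t\le T).
\end{equation}
It remains to choose the probes.

\subsection{Proof of part (a)}
Take $\chi(y)=-\delta y$ and $a=11\delta/\kappa$. Then $T\le c_1\cT(a)$, and $\delta\le\Gamma$ by \eqref{small}. By \eqref{transfer}, it suffices to choose $\lambda$ so that \eqref{loss} holds.

If $s^2\le\epsilon$, take $\lambda=0$. Then $\kappa\le2^{1/4}$ and $\delta y_t\le3\delta\eta t\le a\eta t$.

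If $s^2>\epsilon$, take $\lambda\in[s/2,s]$ outside the finite set of values for which some $S^y_t$ can vanish. By \eqref{small}, $|G^y_t|\ge\lambda/3-\delta\ge s/9$ always. For $t\ge1/\nu$ this gives $l^y_t\ge s^2/162$, so \eqref{dyn} bounds the step of $y$ by $3\cdot162^{1/4}\eta/\kappa\le11\eta/\kappa$. Hence $\delta y_t\le a\eta t+3\delta\eta/\nu$. The last term is at most $\Delta/4$ by \eqref{eta} and \eqref{small}.\qed

\subsection{Proof of part (b)}
If $s^2\ge L\Delta$, then $\tilde\kappa^4\le2\kappa^4$. So $T\le c_1\cT(11\delta/\kappa)$ and the construction for (a) applies. Otherwise set
\[
\kappa_\Delta=(1+L\Delta/\epsilon)^{1/4},\qquad a=\frac{1800\delta}{\kappa_\Delta},\qquad \rho=\frac{2\Gamma}L,\qquad Q=\frac{3\Delta}{2a}.
\]
Then $\tilde\kappa^4\le2\kappa_\Delta^4$, so $T\le c_1\cT(a)$. By \eqref{small}, $\max\{a,\delta\}\le\Gamma$ and $Q\ge3\rho$.

Take $\lambda=0$ and let $\chi$ be a staircase. Its derivative has period $Q$, equals $-\Gamma$ on $[0,\rho]$, equals $-a/6$ on $[2\rho,Q-\rho]$, and interpolates linearly in between. This is a probe, and $y_t$ is increasing. Since $3\rho\Gamma\le\Delta/4$, for $y\ge0$ we have
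\[
\chi(y)\ge-\frac{ay}6-\frac\Delta4\Big(\frac yQ+1\Big)=-\frac{ay}3-\frac\Delta4.
\]
As $y_t\le3\eta t$, this gives \eqref{loss}. By \eqref{transfer}, it remains to show that $V:=\sum_{t=1}^T|\chi'(y_{t-1})|\ge\delta T$.

Call each interval $[jQ,jQ+\rho]$, $j\ge0$, a cliff, and call it crossed if $y_T>jQ+\rho$. The overshoot on entering a cliff and the next $\lceil1/\nu\rceil$ steps cover at most $9\eta/\nu\le\rho/2$, by \eqref{eta} and \eqref{small}. Every later step that starts in the cliff has $l^y_t\ge\Gamma^2/2=L\Delta/50$, and hence length at most $8\eta/\kappa_\Delta$. So each crossed cliff contributes to $V$ at least
\[
\Gamma\cdot\frac{\rho\kappa_\Delta}{16\eta}=\frac{\Delta\kappa_\Delta}{200\eta}.
\]
Suppose $V<\delta T$. Then the first cliff is crossed, because $\Gamma\ge\delta$. Also $\sum_tl^y_t\le\sum_t(G^y_t)^2\le\Gamma V\le\epsilon T$ by \eqref{small}. Jensen's inequality and \eqref{dyn} give $y_T\ge2^{-1/4}\eta T/2\ge\eta T/3$. The number of crossed cliffs is therefore at least $\max\{1,\lfloor y_T/Q\rfloor\}\ge\eta T/(6Q)$. It follows that
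\[
V\ge\frac{\Delta\kappa_\Delta T}{1200Q}=\frac{a\kappa_\Delta T}{1800}=\delta T,
\]
a contradiction.\qed

\subsection{Proof of Lemma~\ref{climb}}\label{secclimb}
In Cases 1 and 2 we take $G^x_t=-\gamma$ and $G^z_t=0$. Then \eqref{range} holds, since $\gamma^2\le\epsilon$ by \eqref{small}. The only noise is that of the probe, which comes from adding a random multiple of $W_{11}$ to $F$.

\medskip\noindent\textbf{Case 1: small learning rate, $a\eta T\le\Delta/2000$.}
Take $\phi(x)=-\gamma x$. Then $k\phi(x_t)\ge-375a\eta t\ge a\eta t-\Delta/4$. In the remaining cases,
\begin{equation}\label{etalow}
\eta>\frac\Delta{2000aT}\ge\frac\Delta{2000c_1a\cT(a)}.
\end{equation}

\noindent\textbf{Case 2: little noise, $ns^2<6C_1a^2$.}
Here $s^2\le\epsilon$ by \eqref{small}, so $\lambda=0$ and the run is deterministic. Since $\cT(a)\le7C_1nL\Delta/a^2$ and $\gamma\le500a/n$, inequality \eqref{etalow} gives $\eta\ge48\gamma/L$. Let $\mathcal X=\{x_0,\dots,x_T\}$ and
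\[
\phi'(x)=\min\{\gamma,-\gamma+\tfrac L2\dist(x,\mathcal X)\}.
\]
This agrees with $G^x_t=-\gamma$ at the iterates. Each step has length $h\ge\eta/3\ge16\gamma/L$ and raises $\phi$ by $\gamma h-8\gamma^2/L\ge\gamma\eta/6$. So \eqref{gain} holds.

\medskip\noindent\textbf{Setup for the noisy cases, $ns^2\ge6C_1a^2$.}
Put $\tau=\max\{3,\lceil4\gamma/(L\eta)\rceil\}$. Since $\tau\le3+4\gamma/(L\eta)$ and $k\ge n/4$, there is a universal $C_1\ge1$ with
\begin{equation}\label{cost}
6\cdot10^5k\gamma^2\tau\le C_1\Big(\frac{a^2}n+\frac{a^3}{n^2L\eta}\Big).
\end{equation}
Now $\cT(a)\le2n^2L\Delta s^2/a^4$, so \eqref{etalow} gives $a^3/(n^2L\eta)\le4000c_1s^2$. The right side of \eqref{cost} is thus at most $s^2/3$. Also $k\gamma\eta\tau\le125a(36\delta+4\gamma)/L\le\Delta/60000$, by \eqref{eta} and \eqref{small}. It therefore suffices to achieve, with probability at least $1/2$ and at cost at most $6\cdot10^5k\gamma^2\tau$,
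\begin{equation}\label{goal}
\phi(x_t)\ge\gamma\eta t/125-15000\gamma\eta\tau\qquad(0\le t\le T).
\end{equation}

We use $G^x_t=b_t\pm JK_t$, where $K_t$ is a count with mean $q_t$ and $|b_t|\le75\gamma$. The values $b_t,q_t$ may depend on the past. Lemma~\ref{tape} below chooses $G^z_t$ so that \eqref{range} holds and the process is generated by i.i.d.\ samples.

Call step $t$ a jump if $K_t\ge1$. The preconditioner forgets jumps quickly. Suppose $J\le200\gamma p$ for an integer $p$, and there is no jump among steps $t-p+1,\dots,t$. Since $K_j\le B$ and $p\mu_2^{p/2}\le1/\nu$, Minkowski's inequality and \eqref{small} give
\begin{equation}\label{forget}
\sqrt{l^x_t}\le75\gamma+JB\mu_2^{p/2}\le275B\gamma/\nu\le\sqrt\epsilon.
\end{equation}
We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ stays below $2$ with probability at least $1/2$.

\medskip\noindent\textbf{Case 3: short momentum, $\beta\tau>1/74$.}
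Let $p=1500\tau$, so that $\beta p\ge20$. Take
\[
\phi(x)=\gamma x,\qquad G^x_t=-\gamma+JK_t,\qquad J=200\gamma p,\qquad q_t=q=\frac1{100p}.
\]
The mean is $\gamma$, and the cost is $kJ^2q=6\cdot10^5k\gamma^2\tau$. Let $N_t=\sum_{j\le t}K_j$. We can write
\[
S^x_t=\frac\gamma{4\beta}\big(X_t-4(1-\mu_1^t)\big),\qquad X_t=\mu_1X_{t-1}+800\beta pK_t,\qquad X_0=0.
\]
In particular, $S^x_t<0$ whenever $t\ge p$ and $X_t\le1$.

To count the steps with $X_j>1$, let $P_j=\log(1+\mu_1X_j)\ge0$. Then
\[
P_j+\frac\beta2\mathbf1\{X_j>1\}\le\log(1+X_j)\le P_{j-1}+K_j\log(1+800\beta p),
\]
where the first inequality uses $\log\frac2{1+\mu_1}\ge\beta/2$. Summing, the number of such steps up to time $t$ is at most $(2/\beta)\log(1+800\beta p)N_t$. This is at most $pN_t$, because $\beta p\ge20$.

Call step $j$ good if $j\ge p$, $X_j\le1$, and there is no jump among steps $j-p+1,\dots,j$. At most $p+2pN_t$ of the first $t$ steps are not good. By \eqref{forget}, a good step increases $x$ by at least $\eta/3$. Any other step decreases it by at most $3\eta$.

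Since $\E2^{K_j}\le e^q$, the process $2^{N_t}e^{-qt}$ is a supermartingale. With probability at least $1/2$ we therefore have $N_t\le1+2qt$ for all $t$. On this event,
\[
x_t\ge\frac{\eta t}3-\frac{10\eta}3\Big(3p+\frac t{25}\Big)=\frac{\eta t}5-15000\eta\tau,
\]
which gives \eqref{goal}.

\medskip\noindent\textbf{Case 4: long momentum, $\beta\tau\le1/74$.}
Let $h=\eta\tau$ and $J=75\gamma\tau$. Let $\phi'$ have period $12h$, equal $-\gamma$ on $[0,4h]$ and $\gamma$ on $[5h,11h]$, and interpolate linearly in between. Its Lipschitz constant is $2\gamma/h\le L/2$. Call $[12jh,12(j+1)h)$ cell $j$. The function $\phi$ rises by $2\gamma h$ per period, and
\begin{equation}\label{cell}
\phi(x)\ge(2j-5)\gamma h\qquad\text{on cell }j\ge0.
\end{equation}
The noise has two modes.
\begin{itemize}
\item \emph{Coasting:} $q_t=0$ and $G^x_t=\phi'(x_{t-1})$.
\item \emph{Braking:} $G^x_t=b_t-JK_t$, with $b_t=\min\{75\gamma,\mu_1|S^x_{t-1}|\}$ and $q_t=(b_t+\gamma)/J$.
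\end{itemize}
At $t=1$, and whenever $x_{t-1}$ lies in a new cell, we start coasting if $S^x_{t-1}\le-J$ and start braking otherwise. Braking ends with its first jump, after which we coast until the next cell. While braking, $1/(75\tau)\le q_t\le1$, the mean of $G^x_t$ is $-\gamma$, and the cost is at most $5700k\gamma^2\tau$.

We show by induction over the cells that $S^x_t\le0$ always, so that $x_t$ is nondecreasing, and that the gradients are unbiased. Suppose a cell is entered with $S^x\le0$. The entry point is within $3\eta$ of its left end.

During braking, a step without a jump gives
\[
0\ge S^x_t=\min\{\mu_1S^x_{t-1}+75\gamma,0\}\ge\min\{S^x_{t-1}+75\gamma,0\}.
\]
Braking starts from $S^x>-75\gamma\tau$. So in the absence of a jump, $S^x$ reaches zero within $\tau$ steps, and $x$ then stays fixed. All braking queries thus lie within $3\eta+3\eta\tau\le4h$ of the left end of the cell. There $\phi'=-\gamma$, so braking is unbiased. A jump gives $S^x_t\le-J$ and leaves $x$ in the same cell.

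Coasting therefore always starts from $S^x\le-J$. We have $\mu_1^{37\tau}\ge1-37\beta\tau\ge1/2$. After $i\le37\tau$ coasting steps,
\[
S^x\le-J/2+37\gamma\tau<0.
\]
By \eqref{forget} with $p=\tau$, each of these steps from the $\tau$-th onward advances $x$ by at least $\eta/3$. The cell has length $12\eta\tau$, so it is left within $37\tau$ coasting steps, with $S^x<0$. This completes the induction.

Let $j_t$ be the index of the cell containing $x_t$. Let $I_t$ and $N_t$ be the numbers of braking steps and of jumps up to time $t$. Then $N_t\le j_t+1$ and $t\le I_t+37\tau(j_t+1)$. Given the past, a braking step is a jump with probability at least $1-e^{-q_t}\ge1/(150\tau)$. Hence $2^{-N_t}\exp(I_t/(300\tau))$ is a supermartingale. With probability at least $1/2$, for all $t$,
\[
I_t\le300\tau(N_t+1)\log2\le208\tau(j_t+2).
\]
On this event $j_t\ge t/(250\tau)-2$. By \eqref{cell}, $\phi(x_t)\ge\gamma\eta t/125-9\gamma\eta\tau$, which gives \eqref{goal}.\qed

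\medskip
The rule in Case 4 depends on the past, whereas Assumption~\ref{a3} lets the noise depend only on the current point. The last lemma removes this discrepancy by recording the past in the iterate. A \emph{history} is a possible sequence of outcomes $(K_j,K'_j)_{j\le t}$ with $0\le t\le T$.

\begin{lemma}\label{tape}
Let $s>0$ and fix a probe. Let $G^x_t=b_t\pm JK_t$, where $b_t,q_t$ are given functions of the past run and, conditionally on the past, $K_t$ is a count with mean $q_t$ independent of $K'_t$. There are conditionally centered $G^z_t$, of cost at most $s^2/3$, such that \eqref{range} always holds and distinct histories end at distinct iterates.

If in addition $G^x_t$ has conditional mean $\phi'(x_{t-1})$ and $kJ^2q_t\le s^2/3$, then the process is a run of MALT on $F$ with differentiable sample losses satisfying Assumption~\ref{a3}.
\end{lemma}
\begin{proof}
There are finitely many histories, and we extend them one at a time in order of length. At a history of length $t-1$, set
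\[
G^z_t=\alpha\zeta,\qquad \zeta=(K_t-q_t)+\theta(K'_t-1/3).
\]
View the values of $\zeta$ for the possible outcomes as polynomials in $\theta$. They are nonzero and pairwise distinct up to sign, because two integers cannot sum to $2/3$. Fix $\theta$ so that the values of $\zeta^2$ are positive and distinct.

For all small $\alpha>0$, the cost is at most $s^2/3$ and $|G^z_t|\le\sqrt\epsilon$, so that $l^z_t\le\epsilon$. Excluding finitely many $\alpha$ ensures $S^z_t\ne0$ for every outcome, and then \eqref{range} holds. Since $S^y_t\ne0$, equation \eqref{dyn} gives
\[
\Big(\frac{y_t-y_{t-1}}{z_t-z_{t-1}}\Big)^4=\frac{\epsilon+\mu_2l^z_{t-1}+\nu\zeta^2\alpha^2}{\epsilon+l^y_t}.
\]
The denominator on the right does not depend on $\alpha$. For each outcome, the right side is thus a nonconstant affine function of $\alpha^2$. Different outcomes give different ratios of slope to intercept. After excluding finitely many more $\alpha$, the new iterates differ from one another and from all iterates constructed so far. This proves the first claim.

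Let $\xi=(\xi',\xi'')$ be uniform on $[0,1]^2$. Consider a history $\pi$ of length $t-1<T$ that ends at $\W_\pi$. The prescribed noise $\bs G_t-\nabla F(\W_\pi)$ is a centered affine function of $(K_t,K'_t)$. Let $\bs N_\pi(\xi)$ be the value of this function at
\[
\big(B\mathbf1\{\xi'<q_t/B\},\ B\mathbf1\{\xi''<1/(3B)\}\big).
\]
Then $\E\bs N_\pi=\bs0$ and $\E\|\bs N_\pi\|_F^2\le Bs^2=\sigma^2$. The average of $B$ independent copies has the prescribed law.

Choose $r>0$ so that the Frobenius balls of radius $r$ around the points $\W_\pi$ are disjoint. Let $\Psi(\bs V)=(1-\|\bs V\|_F^2/r^2)_+^2\bs V$, a continuously differentiable map. With $u=\|\bs V\|_F^2/r^2\le1$, its Jacobian is symmetric with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$. The Jacobian therefore has norm at most one everywhere and is the identity at $\bs0$. The sample losses
\[
F(\W;\xi)=F(\W)+\sum_\pi\big\langle\bs N_\pi(\xi),\Psi(\W-\W_\pi)\big\rangle
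\]
satisfy Assumption~\ref{a3} at every point and generate the prescribed process.
\end{proof}

\end{document}
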